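# On the Minimal Total Dual Integral System of a Full-Dimensional Polyhedron

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof, using only linear programming duality, of Schrijver's theorem that a full-dimensional rational polyhedron has exactly one minimal total dual integral description with integral left hand sides. We also shorten the proof of his characterization of total dual integrality for feasible rational systems.

## 1. INTRODUCTION

All numbers in this paper are rational, and a *system* is a finite set of linear inequalities. Inequalities that differ by a scalar factor count as different. The duality theorem of linear programming states that

$$\max\{wx \mid Ax\le b\}=\min\{yb \mid y\ge 0,\ yA=w\}, \tag{1}$$

both optima being attained as soon as one of the two programs is feasible and bounded. We say that $Ax\le b$ is *total dual integral* (*t.d.i.*) if, whenever $w$ is integral and the optima exist, some optimal $y$ is integral. The notion owes its importance to a theorem of Hoffman [8] and Edmonds and Giles [4]: a t.d.i. system with integral $b$ determines an *integral* polyhedron, that is, one with an integral point in every nonempty face.

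Giles and Pulleyblank [5] found that every integral polyhedron arises in this way. Schrijver [11, Theorem 2] then proved that, among the t.d.i. systems with integral left hand sides determining a given full-dimensional polyhedron, exactly one is minimal under inclusion. His proof passes to the minimal faces, uses that their normal cones are polyhedral and pointed, and takes in each cone a finite integral basis, supplied by a theorem of Hilbert [7]. After showing that each cone has a unique minimal basis, it assembles these bases into a system, and uses extreme rays to recover the polyhedron. The expositions in [12, Section 22.3] and [9] also rest on bases of cones.

In Section 2 we prove the theorem from (1) alone, without faces, cones or Hilbert's theorem. The proof turns on one observation: if an indecomposable inequality is missing from a description with integral left hand sides, then every derivation of it uses multipliers less than 1. Such multipliers are bounded, which gives finiteness. They cannot all be integers, which gives uniqueness.

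The ingredients have precedents. Reducing multipliers below 1 is the classical way to obtain finite bases of cones, a result going back to Gordan [6]. Conforti, Cornuéjols and Zambelli [2, Section 4.6] apply this device to an optimal dual solution to prove the *existence* of a t.d.i. description, and theirs is the closest argument we know. Decomposing into indecomposables under a positive linear measure is the idea of [11, Proposition 1], where it is done in one cone at a time. That the minimal system consists of indecomposable inequalities is a familiar consequence of Schrijver's theorem; compare Cook and Pulleyblank [3], Sebő [13], and Kézdy and Lehel [10]. Our contribution is to start from this description and to draw finiteness and uniqueness from the same step.

Section 3, which is independent of Section 2, treats the other result of [11], a characterization of feasible t.d.i. systems by dyadic and half-integral dual solutions. There we replace a density argument by a single convex combination.

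## 2. THE UNIQUE MINIMAL SYSTEM

Let $P\subseteq\mathbb{Q}^n$ be a full-dimensional polyhedron. Call an inequality $wx\le\delta$ *tight* if $w$ is a nonzero integral vector and $\delta=\max\{wx\mid x\in P\}$. Call it *indecomposable* if it is tight and is not the sum of two (possibly equal) tight inequalities. We write $e_1,e_2,\dots$ for unit vectors.

**PROPOSITION 1.** *Every tight inequality is a sum of indecomposable inequalities.*

*Proof.* As $P$ is full-dimensional, there are $z$ and $\varepsilon>0$ with $z\pm\varepsilon e_j\in P$ for all $j$. A tight inequality has a coefficient of absolute value at least 1, so its slack at $z$ is at least $\varepsilon$. Slacks add, so a tight inequality $wx\le\delta$ cannot be a sum of more than $(\delta-wz)/\varepsilon$ tight inequalities. Write it as a sum of as many as possible, one term being allowed. Then every term is indecomposable. ∎

**THEOREM 2** (Schrijver). *Let $P$ be a full-dimensional rational polyhedron. Its indecomposable inequalities are finite in number, form a t.d.i. system determining $P$, and belong to every t.d.i. system with integral left hand sides that determines $P$. They therefore form the unique minimal such system.*

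*Proof.* Let $Ax\le b$ be any system that determines $P$ and has integral rows $a_1,\dots,a_m$. (One exists, by clearing denominators.) Let $wx\le\delta$ be an indecomposable inequality not in this system, and let $y$ be any optimal solution of the minimum in (1), so that $yA=w$ and $yb=\delta$. We claim that

$$y_i<1\quad\text{whenever } a_i\ne0. \tag{2}$$

Suppose that $a_i\neq 0$ and $y_i\ge1$. Split $wx\le\delta$ into

$$a_ix\le b_i\qquad\text{and}\qquad (w-a_i)x\le\delta-b_i. \tag{3}$$

Both inequalities hold on $P$, the second because it is the combination of $Ax\le b$ with multipliers $y-e_i\ge0$. Hence both are equalities at a point of $P$ where $wx=\delta$. If $w=a_i$, this gives $\delta=b_i$, although $wx\le\delta$ is not in the system. So $w-a_i\ne0$, and both inequalities in (3) are tight. This contradicts indecomposability and proves (2).

By (2), $\|w\|\le\|a_1\|+\dots+\|a_m\|$. As $w$ is integral and determines $\delta$, only finitely many indecomposable inequalities lie outside the system $Ax\le b$. So there are finitely many in all.

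Also by (2), $y$ is not integral, since otherwise $w=yA=0$. So a system $Ax\le b$ as above that omits an indecomposable inequality is not t.d.i.

Finally, let $Cx\le d$ consist of the indecomposable inequalities. It holds on $P$, and by Proposition 1 it implies every tight inequality. In particular it implies $a_ix\le\max\{a_ix'\mid x'\in P\}\le b_i$ for each $a_i\ne0$, so it determines $P$. If $w\ne0$ is integral and $\delta=\max\{wx\mid x\in P\}$ exists, Proposition 1 gives an integral $y\ge0$ with $yC=w$ and $yd=\delta$. For $w=0$, take $y=0$. Thus $Cx\le d$ is t.d.i. ∎

The supplements to the theorem noted in [11] follow quickly. The entries of each row of $C$ are relatively prime: if $w/k$ is integral for an integer $k\ge2$, a tight inequality $wx\le\delta$ is the sum of its multiples by $1/k$ and $(k-1)/k$, which are both tight. Moreover, $P$ is integral exactly when $d$ is. Indeed, if $P$ is integral, each tight inequality is an equality at some integral point, and the converse is the theorem of Hoffman and of Edmonds and Giles quoted in Section 1.

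Now let $P$ be a nonempty polyhedron of any dimension, with affine hull $H$ parallel to the linear space $L$. The polyhedron $P+L^\perp$ is full-dimensional. A system $Ax\le b$ determines it exactly when the rows of $A$ lie in $L$ and $P=\{x\in H\mid Ax\le b\}$. By Theorem 2, there is a unique minimal t.d.i. system with these two properties and with $A$ integral.

## 3. THE CHARACTERIZATION BY HALF-INTEGRAL SOLUTIONS

Given a system $Ax\le b$, a *representation* of $w$ is a vector $y\ge0$ with $yA=w$, and its *cost* is $yb$. A vector $y$ is *dyadic* if $2^ky$ is integral for some integer $k\ge0$, and *half-integral* if $2y$ is integral.

The following is [11, Theorem 3]. We keep the halving step (4) of the original proof. That proof goes on to use the density of dyadic points in the dual polyhedron (see [1, Lemma 2.2] for a general statement), and this is the part we avoid.

**THEOREM 3** (Schrijver). *A feasible rational system $Ax\le b$ is t.d.i. if and only if the following hold for every integral vector $w$:*

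(i) *if $w$ has a representation, it has a dyadic one;*

(ii) *for each half-integral representation of $w$, there is an integral one of no greater cost.*

*Proof.* If $Ax_0\le b$, every representation of $w$ costs at least $wx_0$. So the minimum in (1) exists whenever $w$ has a representation, and the conditions are necessary.

Assume (i) and (ii), and let $w$ be integral. We first observe that

$$\text{for each dyadic representation of } w \text{ there is an integral one of no greater cost.} \tag{4}$$

Indeed, let $y$ represent $w$, with $2^ky$ integral and $k\ge1$. Apply (ii) to the representation $2^{k-1}y$ of $2^{k-1}w$, and divide the result by $2^{k-1}$. This gives a representation $y'$ of $w$ with $2^{k-1}y'$ integral and $y'b\le yb$. Repeating the step proves (4).

Now let $y^*$ attain the minimum in (1). By (i) and (4), $w$ has integral representations. Their costs are bounded below and have a common denominator, so there is a cheapest one, $y^\circ$. Choose positive integers $q$ and $k$ with $qy^*$ integral and $q\le2^k$. Then

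$$y=\frac{q}{2^k}\,y^*+\Bigl(1-\frac{q}{2^k}\Bigr)y^\circ \tag{5}$$

is a dyadic representation of $w$, so $y^\circ b\le yb$ by (4). Substituting (5) gives $y^\circ b\le y^*b$. Hence the integral vector $y^\circ$ attains the minimum in (1). ∎
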